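\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\uno}{\mathbb{I}}
\newcommand{\Pa}{\widetilde P^{(a)}}
\newcommand{\Pna}{\widetilde P^{(na)}}

\begin{document}

\title{\bf How far is the posterior?\\ A short proof for Normalized Independent Finite Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixtures with a random number of components can be fitted by Gibbs sampling once the posterior of the mixing measure is known. For Normalized Independent Finite Point Processes, Argiento and De Iorio showed that this posterior, given an auxiliary Gamma variable, splits into independent allocated and non-allocated parts. We prove their theorem by one chain of three equalities, which uses only the symmetry of i.i.d.\ points, Tonelli's theorem and a reweighting of each jump. The proof requires no Janossy densities, no Palm calculus and no previous knowledge of the law of the partition, which it yields as a by-product. It also applies when the jump distribution has no density and when the locations interact.
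\end{abstract}

\section{Introduction}
\label{sec:intro}

An observation from a population made up of several unlabelled groups is commonly described by a density
\[
f(y\mid P)=\sum_{j=1}^{M}w_j f(y\mid\tau_j),\qquad P=\sum_{j=1}^{M}w_j\delta_{\tau_j}.
\]
When the number of components $M$ is unknown, posterior simulation has to move between spaces of different dimension, classically by reversible jumps \citep{RG97}. A finite sample visits only $k\le M$ components, the clusters, and reversible jumps can be avoided if the other $M-k$ can be integrated out or drawn from their conditional law. For Dirichlet weights this is done by \citet{MH18} and \citet{FMG21}.

\citet{AD19} allow general weights $w_j=S_j/T$, where the jumps $S_j$ are positive and i.i.d.\ and $T$ is their sum. They call $P$ a \emph{Normalized Independent Finite Point Process} (Norm-IFPP). Their main result, Theorem~2, gives the law of the points $(S_j,\tau_j)$ conditionally on a sample $\theta_1,\dots,\theta_n$ from $P$ and on the Gamma variable $U_n$ of \citet{JLP09}, together with the posterior of $U_n$. \citet{CACP23} extend it to grouped data. Here and below, numbering and descriptions of proofs refer to arXiv versions.

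We know of three routes to this theorem. The first works with densities of point processes. The original proof multiplies the Janossy density of the prior by $\prod_iP(\{\theta_i\})$, treats the resulting Dirac masses as densities, and identifies two factors as Janossy densities, one at a time. It then takes the law of $U_n$ from a separately proved formula for the exchangeable partition probability function (eppf). \citet[Section~4]{BAMG22} make a similar factorization for repulsive mixtures, after constructing a dominating measure for the split configuration. The second route, due to \citet{BACG25}, covers general finite point processes and relies on Laplace functionals and Palm calculus.

The third route is the most elementary and the closest to ours. \citet[Sections~2.3 and~3.6]{IH25} apply Bayes' formula to find the law of the jumps given $M$, $U_n$ and the allocation labels. For the law of $M$ with the labels summed out, they invoke the eppf theorem of Argiento and De Iorio. This supplies the full conditionals of a Gibbs sampler. A proof of the theorem along these lines consists of the proof of the eppf, the Bayes computation, and a passage from labels to observed values which joins the two.

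\subsection{Contribution of this work}

We show that one computation is enough, and that it is no longer than the one needed for the eppf alone. Instead of integrating the points out and later recovering their law, we keep an arbitrary test function inside the expectation. We also regard an empty component as a cluster of size zero, so that the allocated and the non-allocated points undergo the same change of measure. The outcome is the joint law of the sample, $U_n$ and the two processes, already written as a marginal law times a conditional law. Every assertion of the theorem, and the eppf, can be read from it. Bayes' formula is never applied, so no dominating measure is needed and no conditioning on labels has to be removed.

The individual ingredients are known, and the simplification lies in what can be left out. The variable $U_n$ is from \citet{JLP09}. The count of labellings is the one used for partition probabilities by \citet{MH18} and \citet{AD19}. The same reduction by symmetry appears in the proof of the Barouch--Kaufman formula given by \citet[Proposition~1]{PT15}. Integrating a test function and absorbing an exponential factor into a change of measure is the approach of \citet{J05} to Poisson processes.

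Section~\ref{sec:model} sets up the model and Section~\ref{sec:post} states the theorem. Section~\ref{sec:inter} treats interacting locations and Section~\ref{sec:concl} concludes. All proofs are in the Appendix, and they use no result from the papers cited above.

\section{Normalized Independent Finite Point Processes}
\label{sec:model}

Let $H$ be a probability measure on $(0,\infty)$, let $P_0$ be a non-atomic probability measure on a Borel set $\Theta\subset\mathbb R^d$, and let $q=(q_m)_{m\ge0}$ be a probability mass function.

\begin{definition}
\label{def:ifpp}
Let $\xi_j=(S_j,\tau_j)$, $j\ge1$, be i.i.d.\ with law $H\otimes P_0$, and let $M\sim q$ be independent of them. The law of the unordered set $\widetilde P=\{\xi_1,\dots,\xi_M\}$ is denoted by ${\rm IFPP}(H,P_0,q)$. If $q_0=0$, the law of
\[
P=\sum_{j=1}^{M}\frac{S_j}{T}\,\delta_{\tau_j},\qquad T=\sum_{j=1}^{M}S_j,
\]
is denoted by $\text{\rm Norm-IFPP}(H,P_0,q)$.
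\end{definition}

Given $M$ and the points, let $\bm\theta=(\theta_1,\dots,\theta_n)$ be an i.i.d.\ sample from $P$, and let $U_n$ be drawn independently of $\bm\theta$ from the Gamma density $T^nu^{n-1}e^{-uT}/\Gamma(n)$, $u>0$.

The ties in $\bm\theta$ define a partition $\rho_n$ of $\{1,\dots,n\}$. We list its blocks $C_1,\dots,C_k$ in order of their least elements, and write $n_j$ for the size of $C_j$ and $\theta^\star_j$ for the common value of the sample on $C_j$. Thus $\bm\theta$ and $(\rho_n,\bm\theta^\star)$ determine each other. The \emph{allocated} process $\Pa$ consists of the points of $\widetilde P$ whose location occurs in the sample, and the \emph{non-allocated} process is $\Pna=\widetilde P\setminus\Pa$. We consider only values of $k$ with $\Prob(M\ge k)>0$, since the others almost surely do not occur.

\section{Posterior Characterization}
\label{sec:post}

For $u>0$ and $r=0,1,\dots$, put
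\[
\kappa(r,u)=\int_0^\infty s^re^{-us}H(ds),\qquad
H_{r,u}(ds)=\frac{s^re^{-us}H(ds)}{\kappa(r,u)},\qquad
\psi(u)=\kappa(0,u).
\]
For a partition $\rho$ with block sizes $n_1,\dots,n_k$, put
\begin{gather*}
\Psi(u,k)=\sum_{m=0}^{\infty}\frac{(m+k)!}{m!}\,\psi(u)^mq_{m+k},\qquad
q^\star_m=\frac{(m+k)!}{m!}\,\frac{\psi(u)^mq_{m+k}}{\Psi(u,k)},\\
g_\rho(u)=\frac{u^{n-1}}{\Gamma(n)}\,\Psi(u,k)\prod_{j=1}^{k}\kappa(n_j,u).
\end{gather*}
Both $\kappa$ and $\Psi$ are positive and finite, because $s^re^{-us}$ is positive and bounded and $0<\psi(u)<1$.

\begin{theorem}[Argiento and De Iorio]
\label{thm:post}
Let $P\sim\text{\rm Norm-IFPP}(H,P_0,q)$. Conditionally on $\bm\theta$ and $U_n=u$, the two parts of $\widetilde P=\Pna\cup\Pa$ satisfy:
\begin{enumerate}
\item[(a)] $\Pna\sim{\rm IFPP}(H_{0,u},P_0,q^\star)$;
\item[(b)] $\Pa=\{(S^\star_1,\theta^\star_1),\dots,(S^\star_k,\theta^\star_k)\}$, with independent jumps $S^\star_j\sim H_{n_j,u}$;
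\item[(c)] $\Pa$ and $\Pna$ are independent.
\end{enumerate}
Furthermore,
\begin{equation}
\label{eq:marg}
\Prob(\rho_n=\rho,\ U_n\in du,\ \bm\theta^\star\in d\bm t)=g_\rho(u)\,du\;P_0^{\otimes k}(d\bm t).
\end{equation}
In particular, the density of $U_n$ given $\bm\theta$ is proportional to $g_{\rho_n}$, and involves the sample only through its partition.
\end{theorem}

\noindent\textit{Proof:} Given in Appendix~\ref{app:post}. $\blacksquare$

\medskip
This contains Theorem~2 of \citet{AD19}, where $H$ and $P_0$ have densities $h$ and $p_0$. In that case $H_{0,u}$ has density $h^\star_u(s)=e^{-us}h(s)/\psi(u)$, and (a) says that $\Pna$ has Janossy density $m!\,q^\star_m\prod_{j=1}^m h^\star_u(s_j)p_0(\tau_j)$. The law in (a)--(c) depends on $\bm\theta$ only through $\bm\theta^\star$ and $(n_1,\dots,n_k)$, so one may condition on these instead, as they do. Their version of (c) also mentions the set $\mathcal M^{(a)}$ of allocated indices, which is $\{1,\dots,k\}$ by their labelling convention. The remark in Appendix~\ref{app:post} shows that (c) holds without this convention as well.

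Integrating \eqref{eq:marg} over $u$ and $\bm t$ gives their Theorem~1.

\begin{corollary}
The eppf of a $\text{\rm Norm-IFPP}(H,P_0,q)$ is
\[
\pi(n_1,\dots,n_k)=\Prob(\rho_n=\rho)=\int_0^\infty\frac{u^{n-1}}{\Gamma(n)}\,\Psi(u,k)\prod_{j=1}^{k}\kappa(n_j,u)\,du .
\]
\end{corollary}

\section{Interacting Locations}
\label{sec:inter}

Independence of the locations enters only in the last step of the proof. Suppose instead that, given $M$, the vector $(\tau_1,\dots,\tau_M)$ is exchangeable, has almost surely distinct coordinates and is independent of the jumps, which remain i.i.d.\ with law $H$. Every non-empty finite simple point process $X=\{\tau_1,\dots,\tau_M\}$ arises in this way, by listing its points in random order. Let $X^{(na)}$ be the set of non-allocated locations, and define a measure by
\[
\mathcal C^{!}_k(B)=\E\sum_{\bm t}\uno\big\{(\bm t,\,X\setminus\{t_1,\dots,t_k\})\in B\big\},
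\]
where $\bm t$ runs over the $k$-tuples of distinct points of $X$.

\begin{proposition}
\label{prop:inter}
In this setting,
\begin{multline*}
\Prob(\rho_n=\rho,\ U_n\in du,\ \bm\theta^\star\in d\bm t,\ X^{(na)}\in dx)\\
=\frac{u^{n-1}}{\Gamma(n)}\Big\{\prod_{j=1}^{k}\kappa(n_j,u)\Big\}\,\psi(u)^{\#x}\;\mathcal C^{!}_k(d\bm t,dx)\,du .
\end{multline*}
Given $\bm\theta$, $X^{(na)}$ and $U_n=u$, the jumps are independent, with law $H_{n_j,u}$ at $\theta^\star_j$ and law $H_{0,u}$ at each point of $X^{(na)}$.
\end{proposition}

\noindent\textit{Proof:} Given in Appendix~\ref{app:inter}. $\blacksquare$

\medskip
When the $\bm t$-marginal of $\mathcal C^{!}_k$ is $\sigma$-finite, the reduced Palm distributions of $X$ are defined by disintegrating $\mathcal C^{!}_k$ over $\bm t$. The proposition then says that, given $\bm\theta$ and $U_n=u$, the set $X^{(na)}$ follows the reduced Palm distribution at $\bm\theta^\star$ reweighted by $\psi(u)^{\#x}$. For non-empty processes, this is the posterior found by \citet[Theorem~1]{BACG25}.

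\section{Conclusions}
\label{sec:concl}

Each step of the proof accounts for one feature of Theorem~\ref{thm:post}. Symmetry produces the factor $(m+k)!/m!$. The Gamma density cancels the normalization $T^{-n}$ and leaves a product over the points, which is the source of the independence. Normalizing the terms of that product gives the laws $H_{r,u}$ and the constants $\kappa$ and $\psi$. The first step counts labellings, so the argument is confined to finitely many points and does not replace the analysis of \citet{JLP09} for infinite mixtures.

\appendix
\numberwithin{equation}{section}

\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:post}}
\label{app:post}

\begin{proof}
Fix a partition $\rho=\{C_1,\dots,C_k\}$, an integer $m\ge0$ and a measurable function $F\ge0$ of $Z=(U_n,\bm\theta^\star,\Pa,\Pna)$. Set $n_j=0$ for $j>k$.

Suppose that $M=m+k$. The locations are almost surely distinct, so $\{\rho_n=\rho\}$ is the disjoint union of $(m+k)!/m!$ events, one for each way of assigning distinct points to the $k$ blocks. Permuting $\xi_1,\dots,\xi_{m+k}$ preserves their joint law with $(\bm\theta,U_n)$ and leaves $Z$ unchanged. Hence $F(Z)$ has the same integral over each of these events. Consider the one which assigns $\xi_j$ to $C_j$ for every $j\le k$. Given the points, it has probability $\prod_{j\le k}(S_j/T)^{n_j}$ and is independent of $U_n$, and on it $Z=z(U_n)$, where
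\[
z(u)=\big(u,\ (\tau_1,\dots,\tau_k),\ \{\xi_1,\dots,\xi_k\},\ \{\xi_{k+1},\dots,\xi_{m+k}\}\big).
\]
Therefore, with $T=S_1+\dots+S_{m+k}$,
\begin{align}
&\E\big[F(Z)\,\uno\{\rho_n=\rho,\ M=m+k\}\big]\notag\\
&\qquad=\frac{(m+k)!}{m!}\,q_{m+k}\;
\E\bigg[\prod_{j=1}^{k}\Big(\frac{S_j}{T}\Big)^{n_j}\int_0^\infty F(z(u))\,\frac{T^nu^{n-1}e^{-uT}}{\Gamma(n)}\,du\bigg]\notag\\
&\qquad=\frac{(m+k)!}{m!}\,q_{m+k}\int_0^\infty\frac{u^{n-1}}{\Gamma(n)}\;
\E\bigg[F(z(u))\prod_{j=1}^{m+k}S_j^{n_j}e^{-uS_j}\bigg]du\notag\\
&\qquad=\int_0^\infty g_\rho(u)\,q^\star_m\,\E_u\big[F(z(u))\big]\,du .
\label{eq:key}
\end{align}
The second equality follows from $\sum_jn_j=n$ and Tonelli's theorem. The third substitutes $s^{n_j}e^{-us}H(ds)=\kappa(n_j,u)H_{n_j,u}(ds)$ for each jump. Thus, under $\E_u$, the jumps $S_j\sim H_{n_j,u}$ are independent of each other and of the locations, and the locations keep their prior law.

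In particular, under $\E_u$ the vector $(\tau_1,\dots,\tau_k)$ has law $P_0^{\otimes k}$ and is independent of all the other variables. Summing \eqref{eq:key} over $m$ therefore gives
\[
\E\big[F(Z)\,\uno\{\rho_n=\rho\}\big]
=\int_0^\infty\!\!\int_{\Theta^k}\bigg\{\int F(u,\bm t,x,y)\,Q_{\rho,u,\bm t}(dx,dy)\bigg\}\,P_0^{\otimes k}(d\bm t)\,g_\rho(u)\,du,
\]
where $Q_{\rho,u,\bm t}$ is the probability law that (a)--(c) prescribe for $(\Pa,\Pna)$ when $\bm\theta^\star=\bm t$. Taking $F$ to depend on $(u,\bm t)$ only gives \eqref{eq:marg}. For general $F$, the identity then says that $Q_{\rho,u,\bm t}$ is the conditional law of $(\Pa,\Pna)$ given $(\rho_n,U_n,\bm\theta^\star)=(\rho,u,\bm t)$.
\end{proof}

\noindent\textit{Remark.} Suppose that the indices of Definition~\ref{def:ifpp} are kept, and that we condition also on the set $\mathcal M^{(a)}$ of allocated indices being $I$. The count $(m+k)!/m!$ in \eqref{eq:key} is then replaced by $k!\,\uno\{\max I\le m+k\}$. This alters only $\Psi$ and $q^\star$, so (c) still holds. With either labelling, the conditional law of $\Pna$ is determined by $\mathcal M^{(a)}$ and $U_n$. By the tower property, (c) therefore also holds given these two variables alone.

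\subsection{Proof of Proposition~\ref{prop:inter}}
\label{app:inter}

\begin{proof}
The derivation of \eqref{eq:key} used only that, given $M$, the locations are exchangeable, distinct and independent of the jumps. So \eqref{eq:key} remains valid when $(\tau_1,\dots,\tau_{m+k})$ has, on the right-hand side, its prior law given $M=m+k$. By exchangeability, the corresponding law of $\big((\tau_1,\dots,\tau_k),\{\tau_{k+1},\dots,\tau_{m+k}\}\big)$, multiplied by $q_{m+k}(m+k)!/m!$, is the restriction of $\mathcal C^{!}_k$ to $\{\#x=m\}$. The remaining factor in $g_\rho(u)q^\star_m$ is $u^{n-1}\psi(u)^m\prod_{j\le k}\kappa(n_j,u)/\Gamma(n)$, and under $\E_u$ the jumps have the stated laws independently of the locations. Summing over $m$ gives both assertions.
\end{proof}

\end{document}
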